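# A Hall-Type Theorem for Simultaneous Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(X\cup D,E)$ be a bipartite graph and let $X_1,\dots,X_k$ be constraint sets covering $X$. A *simultaneous perfect matching* is an edge set whose restriction to each $X_i$ is a matching covering $X_i$. We ask how much room each constraint needs on its own for such an edge set to be guaranteed. Let $h(k)$ be the infimum of the numbers $c$ for which it suffices that $|N(S)|\ge c|S|$ whenever $S$ lies inside a single constraint set. Hall's theorem gives $h(k)\le k$. We prove that
$$\frac{k+1}{2}\le h(k)\le\frac{k+1}{2}+O\Big(\frac{\log k}{k}\Big).$$
The threshold for the linear relaxation is exactly $(k+1)/2$, but the two thresholds can differ: $20/13\le h(2)\le 5/3$. For fixed $k\ge2$ and rational $c<h(k)$, feasibility remains NP-complete under this condition. For large $k$ and $c=\lceil k/2\rceil+1$, a solution can be found in expected polynomial time.

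## 1 Introduction

Hall's theorem reduces the existence of a bipartite matching to counting neighbours. In constraint programming, it says that an *AllDifferent* constraint is satisfiable exactly when any $s$ of its variables have at least $s$ values between them.

Elbassioni, Katriel, Kutz and Mahajan [6] introduced simultaneous matchings to model several such constraints on overlapping variables. Their feasibility problem is the following.

**SIM-P-MATCH:**
Input: a bipartite graph $G=(X\cup D,E)$ between *variables* $X$ and *values* $D$, and *constraint sets* $X_1,\dots,X_k$ with union $X$.
Solution: an assignment of an adjacent value to every variable that is injective on each $X_i$.

They proved that deciding feasibility is NP-complete for every $k\ge2$. Thus satisfiability of the separate constraints says little about their conjunction. But what if each constraint is satisfiable with room to spare? We say that an instance has *slack* $c>0$ if
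$$|N(S)|\ge c\,|S|\qquad\text{for all } i \text{ and all } S\subseteq X_i .$$
This can be tested by network flow, one constraint at a time, without knowing how the constraints overlap. Let $h(k)$ be the infimum of the numbers $c$ such that every instance with $k$ constraint sets and slack $c$ is feasible.

The question of determining $h(k)$ appears to be new, and we know of no earlier bound below the immediate $h(k)\le k$. The closest work is that of Bessiere et al. [5], who proposed a Hall-type characterisation for two constraint sets. Fockaert, Janssens and Demoen [8] showed that their condition is necessary but not sufficient. There are general sufficient conditions for hypergraph matchings [3, 4], but their degree forms lose a factor equal to the hyperedge size, which here can be $k$. The number $(k+1)/2$ occurs as an approximation ratio in [6] and as a bound on an integrality gap in [11]. Those results concern partial assignments, whereas we must serve every variable.

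Our notation is as follows. The *type* of a variable is $T(x)=\{i:x\in X_i\}\subseteq[k]$. Two variables *clash* if their types intersect. A variable is *private*, a *pair variable*, or *wide* according as its type has one, two, or at least three elements. For a function $\varphi$ we write $\varphi(S)=\sum_{s\in S}\varphi(s)$.

In Section 2 we show that $h(k)\ge(k+1)/2$ and that, for $k\ge2$, the problem stays NP-complete for every rational slack below $h(k)$. Section 3 contains the main result, $h(k)\le(k+1)/2+O(\log k/k)$, which determines the threshold up to an additive error tending to zero. Its proof is topological and gives no efficient algorithm. We do obtain one for large $k$ and slack $\lceil k/2\rceil+1$. In Section 4 we show that $(k+1)/2$ is the exact threshold for the linear relaxation, while $3/2<20/13\le h(2)\le5/3$. The exact value of $h(k)$ remains open for every $k\ge2$.

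## 2 Infeasibility and NP-completeness below the threshold

**Proposition 1.** *For every $k$, we have $(k+1)/2\le h(k)\le k$.*

**Proof.** Every $S\subseteq X$ has at least $|S|/k$ elements in some $X_i$. So slack $k$ implies Hall's condition for all of $X$, and the variables can receive distinct values.

For $c<(k+1)/2$, choose positive integers $a,r$ with $c\le a/r<(k+1)/2$. Take disjoint blocks $D_1,\dots,D_k$ of $a$ values each. For all $1\le i\le j\le k$, create $r$ variables of type $\{i,j\}$ adjacent to $D_i\cup D_j$.

If $S\subseteq X_i$ contains $s$ different types, then $|S|\le sr$ and $|N(S)|\ge sa$. So the instance has slack $c$. All neighbours of a value in $D_i$ lie in $X_i$, so each value serves at most one variable. But there are $ka$ values and $rk(k+1)/2>ka$ variables. $\square$

Slack that does not guarantee feasibility does not make feasibility easy to decide either. The proof follows the forcing idea used for bounded-occurrence satisfiability by Kratochvíl, Savický and Tuza [9].

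**Theorem 1.** *For every fixed $k\ge2$ and rational $0<c<h(k)$, SIM-P-MATCH is NP-complete on instances with $k$ constraint sets and slack $c$.*

**Proof.** Membership in NP is clear. Let $H$ be an infeasible instance with slack $c$ and as few variables as possible, and let $x$ be one of its variables. Then $H-x$ is feasible, and each of its solutions uses every value of $N(x)$.

We build a gadget from $k$ disjoint copies of $H-x$, one for each cyclic shift of the indices $1,\dots,k$. Add a value $u$ and a variable $z$ of type $[k]$, adjacent to $u$ and to all copies of $N(x)$. The gadget is feasible, and every solution assigns $u$ to $z$. It has slack $c$ even without $u$: for index $i$, let $z$ play the role of $x$ in a copy where the shifted type of $x$ contains $i$.

Given any instance with $k$ constraint sets, create $\lceil c\rceil$ new gadgets for each variable and join that variable to their values $u$. The result has slack $c$. No solution can use the joining edges, so feasibility is unchanged. The claim follows from [6, Theorem 1]. $\square$

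## 3 Feasibility with slack $(k+1)/2+o(1)$

By the max-flow min-cut theorem, slack $c$ provides an *allocation*. This consists of non-negative functions $f_1,\dots,f_k$, with $f_i$ supported on the edges between $X_i$ and $D$, such that
$$\sum_v f_i(x,v)=c\quad(x\in X_i),\qquad\sum_x f_i(x,v)\le1\quad(v\in D).$$
For integer $c$, a $0/1$ allocation can be found in polynomial time. We call $m(x,v)=\sum_i f_i(x,v)$ the *mass* of $x$ at $v$. A value carries mass at most $k$, and a variable has total mass $|T(x)|c$.

Recall that a bipartite graph has a matching covering its left side if it has non-negative edge weights summing to at least 1 at each left node and at most 1 at each right node. The weights $m/(2c)$ suffice for all non-private variables, but private variables need twice as much. When $2c$ is close to $k+1$, a value can pay this surcharge for only about one unit of private mass. The difficulty is to serve the remaining private mass.

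### 3.1 Integer slack without wide variables

Fix a $0/1$ allocation and a value $v$. We say that $x$ *owns* index $i$ at $v$ if $f_i(x,v)=1$. Form a digraph on $[k]$ with an arc $i\to j$ whenever the owner of $i$ is a pair variable of type $\{i,j\}$. Its weak components are the *cells* of $v$.

The type of each non-wide owner lies within one cell, so non-wide owners from different cells do not clash. All out-degrees are at most 1, so each cell has at most one index of out-degree 0. Hence each cell has at most one private owner.

**Proposition 2.** *If $c\ge(k+1)/2$ is an integer, every instance with slack $c$ and no wide variables is feasible, and a solution can be found in polynomial time.*

**Proof.** Join each cell to its owners, with weight $m/(2c)$ for a pair variable and $1/c$ for a private variable. Each variable receives weight 1, and each cell at most $(k+1)/(2c)\le1$. A matching of the variables into the cells gives a solution. $\square$

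### 3.2 Integer slack for large $k$

A wide variable can clash with owners from many cells, but it has mass to spare. We therefore exclude wide variables from a suitable set $D_0$ of values. Put $L=\lceil400\ln k\rceil$.

**Lemma 1.** *Let $k$ be sufficiently large. Consider a finite family of functions $\varphi:D\to[0,1]$ such that each value lies in at most $k$ supports. There is a set $D_0\subseteq D$, computable in expected polynomial time, such that every $\varphi$ satisfies*
$$\varphi(D_0)\ge\tfrac15(\varphi(D)-L),\qquad\varphi(D\setminus D_0)\ge\tfrac7{10}(\varphi(D)-L).$$

**Proof.** We use a sorting device as in [14]. List each support in non-increasing order of $\varphi$ and cut it into runs of length $L$, the last possibly shorter. Put each value into $D_0$ independently with probability $1/4$.

Call a full run bad if its number of elements in $D_0$ lies outside $[L/5,3L/10]$. By Hoeffding's inequality, this has probability at most $2e^{-L/200}\le2/k^2$. A run meets fewer than $Lk$ others, and $e\cdot(2/k^2)\cdot Lk\le1$ for large $k$. The Lovász local lemma [7] gives a choice with no bad run, and the Moser–Tardos algorithm [13] finds one.

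If a set contains a $\theta$-fraction of a full run, those elements have at least $\theta$ times the $\varphi$-weight of the next run. Sum over the full runs, with $\theta=1/5$ for $D_0$ and $\theta=7/10$ for its complement. Only the first run is unaccounted for, and its weight is at most $L$. $\square$

**Theorem 2.** *For all sufficiently large $k$, every instance with slack $c=\lceil k/2\rceil+1$ is feasible. A solution can be found in expected time polynomial in $k$ and the size of $G$.*

**Proof.** Take a $0/1$ allocation and choose a largest cell of each value. Call the private owner of this cell, if any, *principal*, and the other private owners of the value *secondary*.

Apply Lemma 1 to the functions $f_i(z,\cdot)$ for wide $z$ and, for each private $p$, the indicator of the values at which $p$ is secondary. We match the variables into the values outside $D_0$ and the cells of the values in $D_0$, using these weights:

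- A value outside $D_0$ gives $m/(2c)$ to each non-private owner and $3/(2c)$ to its principal owner.
- A cell of a value in $D_0$ gives $m/(2c)$ to each pair owner, $3/(2c)$ to a principal owner, and $15/(2c)$ to a secondary owner.

A value outside $D_0$ or a chosen largest cell gives at most $(k+2)/(2c)\le1$. Any other cell has at most $k/2$ indices, and gives at most $(k/2+15)/(2c)\le1$.

Pair variables receive 1. Wide variables receive at least $3\cdot\frac7{10}(c-L)/(2c)\ge1$. A private variable that is secondary at $s$ values receives at least
$$\frac{3(c-s)+3(s-L)}{2c}\ge1.$$
So the matching exists, and it yields a solution. $\square$

With Proposition 1 this gives:

**Corollary 1.** *For large even $k$, the least integer slack that guarantees feasibility is $k/2+1$.*

### 3.3 Replacing cells by complexes

For non-integer $c$, several variables may share an index at a value, and the cell argument breaks down. In fact Proposition 2 is false without integrality, as Section 4 shows. We use topological connectivity instead.

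For a simplicial complex $\mathcal C$, let $\eta(\mathcal C)$ be one plus the least $j\ge-1$ with $\tilde H_j(\mathcal C;\mathbb Q)\ne0$, or $\infty$ if there is none. Thus $\eta=0$ means that $\mathcal C$ has no vertex, and $\eta=1$ means that it is disconnected. Cones have $\eta=\infty$.

We need two standard facts (see [2] for background). First, $\eta$ is additive under the join $*$. Second, the Mayer–Vietoris sequence and induction give
$$\eta(\mathcal C_1\cup\dots\cup\mathcal C_s)\ge\min_{\emptyset\ne I\subseteq[s]}\Big(\eta\Big(\bigcap_{i\in I}\mathcal C_i\Big)+|I|-1\Big).\tag{1}$$
Applied to the deletion and the star of a vertex $e$, this yields
$$\eta(\mathcal C)\ge\min\{\eta(\mathcal C-e),\ \eta(\operatorname{lk}e)+1\}.\tag{2}$$

The vertices of our complexes will be edges of $G$. For $J\subseteq X$, let $\mathcal C[J]$ be the subcomplex induced by the edges at $J$. We use the following theorem of Aharoni and Haxell [4], in the homological form due to Meshulam [12].

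**Topological Hall theorem.** *If $\eta(\mathcal C[J])\ge|J|$ for every $J\subseteq X$, then some face of $\mathcal C$ contains exactly one edge at each variable.*

A *piece* on $U\subseteq D$ consists of a complex $\mathcal C$ whose vertices are edges ending in $U$, and a weight function $w:X\to\mathbb R_{\ge0}$, such that

1. no face joins two clashing variables to the same value;
2. $\eta(\mathcal C[J])\ge w(J)$ for every $J\subseteq X$.

For example, take the edges at a single value as isolated vertices, and put total weight at most 1 on its neighbours. We call this a *simple* piece.

**Lemma 2.** *If pieces on disjoint sets of values give every variable total weight at least 1, the instance is feasible.*

**Proof.** By additivity of $\eta$, the join of the pieces satisfies the hypothesis of the topological Hall theorem. The resulting face is a solution by condition 1. $\square$

We also need the forest rounding of Lenstra, Shmoys and Tardos [10].

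**Lemma 3.** *Any non-negative matrix can be replaced by a non-negative matrix $g$, with the same row and column sums and no new non-zero positions, that has the following property. Each non-zero column $v$ can be assigned to a row $x$ with $g(x,v)>0$ so that every row has at most one positive entry outside the columns assigned to it.*

**Proof.** View the support as a bipartite graph. Alternately increase and decrease entries around a cycle until one vanishes, and repeat until the support is a forest. Root each non-trivial tree at a row and assign every column to its parent. $\square$

### 3.4 Improving the slack

**Theorem 3.** $h(k)\le\dfrac{k+1}{2}+O\Big(\dfrac{\log k}{k}\Big).$

**Proof.** By Proposition 1 we may assume that $k$ is large. Put
$$\Lambda=L+1251,\qquad\varepsilon=\frac{4\Lambda}{k}\le\frac12,\qquad c=\frac{k+1}{2}+\varepsilon,\qquad K=2c.$$
Given an instance with slack $c$, we construct pieces for Lemma 2.

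**Base weights.** Apply Lemma 3 to each $f_i$. Then set $f_i(x,v)=0$ whenever $x$ is not a pair variable and column $v$ of $f_i$ is not assigned to $x$. From now on, masses refer to these modified functions.

Pair variables still have total mass $K$. Every other variable retains at least $c-1$ for each index of its type. For each $i$ and $v$, at most one non-pair variable has $f_i(x,v)>0$. We say that $x$ is *present* at $v$ if $m(x,v)>0$.

Let $\lambda_i(v)$ be the mass at $v$ of the pair variables whose type contains $i$, and let $a(v)$ be an index maximising it. For distinct $i,j\ne a(v)$, the sum $\lambda_{a(v)}+\lambda_i+\lambda_j$ counts a variable twice only if its type lies within these three indices. Such variables have total mass at most 3 at $v$. Hence
$$\lambda_i(v)+\lambda_j(v)\le\tfrac23(k+3)\le\tfrac34K.\tag{3}$$

A private variable present at $v$ is *principal* there if its type is $\{a(v)\}$, and *secondary* otherwise. Put $\sigma_p(v)=m(p,v)$ if $p$ is secondary at $v$, and $\sigma_p(v)=0$ otherwise. Let $Q(v)=\sum_p\sigma_p(v)$. Define
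$$w_v(x)=\begin{cases}m(x,v)/K&\text{if $x$ is a pair variable,}\\(2+2\varepsilon)\,m(x,v)/K&\text{if $x$ is principal at $v$,}\\0&\text{otherwise.}\end{cases}$$
The principal mass at $v$ is at most 1, so
$$w_v(X)+\sum_{z\text{ wide}}\frac{m(z,v)}K\le\frac{k-Q(v)+1+2\varepsilon}{K}=1-\frac{Q(v)}K.\tag{4}$$

Apply Lemma 1 to the functions $\sigma_p$ and to the functions $f_i(z,\cdot)$ for wide $z$. Call $v\in D_0$ *crowded* if $Q(v)\ge30$, and *sparse* otherwise.

**Values outside $D_0$.** Use a simple piece with weights $w_v$, and in addition $m(z,v)/K$ for each wide $z$. By (4) the total is at most 1.

**Crowded values.** Take the edges $(x,v)$ with $x$ present and not wide. The faces are the sets whose variables do not clash. Use the weights $w_v$, and in addition $15\sigma_p(v)/K$ for each secondary $p$.

To check condition 2, suppose that $J$ contains $j$ of the private variables present at $v$. By (4), the weight of $J$ is at most $1+15(j-2)/K$. For $j\le2$ this is at most 1, which suffices because a set of positive weight has a vertex. For $j\ge3$ it is at most $j/2$.

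It remains to show that the clash-free subsets of $j$ private variables of distinct types and any number of pair variables form a complex with $\eta\ge j/2$. This is a case of a bound from [4], and follows by induction on the number of pair variables. If there are none, the complex is a simplex. Otherwise apply (2) to a pair variable. Its deletion retains $j$ private variables, and its link retains at least $j-2$.

**Sparse values.** We handle these in groups. Call a private variable $p$ *rich* if $\sigma_p$ sums to at least 250 over the sparse values.

Apply Lemma 3 to the matrix $(\sigma_p(v))$ restricted to sparse values. Its column sums $Q(v)$ are below 30. So each rich $p$ is assigned values of total $Q$-weight at least 220, and $p$ is secondary at all of them. From these values, greedily form four disjoint *groups* $U$ with $32\le Q(U)<62$. This is possible because $220\ge3\cdot62+32$. Every group satisfies
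$$Q(U\setminus\{v\})\ge2\qquad\text{for all }v\in U.\tag{5}$$
A sparse value in no group gets the simple piece with weights $w_v$.

Now let $U$ be a group of a rich variable $p$ of type $\{i\}$. For $v\in U$, let $Z_v$ be the set of pair variables of type $\{a(v),i\}$ present at $v$. Their mass comes from two indices, so $w_v(Z_v)\le2/K$.

Let $\mathcal A_v$ be the complex of clash-free sets of edges $(x,v)$, where $x$ is $p$, the principal variable, or a present pair variable outside $Z_v$. Obtain $\mathcal B_v$ from $\mathcal A_v$ by adding the edges $(z,v)$, $z\in Z_v$, as isolated vertices. Put
$$\mathcal C=\bigcup_{v\in U}\Big(\mathcal A_v*\mathop{\ast}_{u\in U\setminus\{v\}}\mathcal B_u\Big),\qquad w=\sum_{v\in U}w_v+\tfrac14\mathbf 1_p.$$
Thus every face keeps at least one value $v$ of the group free of $Z_v$. Condition 1 is clear. We check condition 2 for a set $J$.

Suppose first that some $\mathcal B_v[J]$ has no vertex. Then $p\notin J$, and $\mathcal C[J]$ is the join of all the $\mathcal B_u[J]$. By (4), each factor satisfies $\eta(\mathcal B_u[J])\ge w_u(J)$, and we are done.

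Otherwise $\eta(\mathcal B_u[J])\ge1$ for all $u\in U$. Choose $v\in U$ minimising $\alpha=\eta(\mathcal A_v[J])$. For non-empty $I\subseteq U$, the corresponding terms of $\mathcal C[J]$ intersect in the join of the $\mathcal A_u[J]$ for $u\in I$ and the $\mathcal B_u[J]$ for $u\notin I$. This join has $\eta\ge\alpha+|U|-|I|$. So (1) gives
$$\eta(\mathcal C[J])\ge\alpha+|U|-1.$$
By (4) and (5),
$$w_v(Z_v)+\sum_{u\in U\setminus\{v\}}w_u(J)\le|U|-1.$$
It therefore suffices to prove
$$\alpha\ge w_v(J\setminus Z_v)+\tfrac14\,|J\cap\{p\}|.\tag{6}$$
The right side is zero if $\alpha=0$, at most 1 if $p\notin J$, and always at most $5/4$. Only the case $\alpha=1$, $p\in J$ remains.

In that case $\mathcal A_v[J]$ is disconnected. Take a vertex $(x,v)$ outside the component of $(p,v)$. Then $x$ clashes with $p$ and is not in $Z_v$, so it has type $\{i,j\}$ with $j\ne a(v)$. The type of every variable in $\mathcal A_v[J]$ meets $\{i,j\}$, since otherwise its vertex would be adjacent to both $(p,v)$ and $(x,v)$. In particular, $J$ contains no variable that is principal at $v$. Now (3) gives $w_v(J\setminus Z_v)\le3/4$, which proves (6).

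**Total weights.** Every value $v$ lies in exactly one piece and contributes at least $w_v$. So pair variables receive weight 1. By Lemma 1, wide variables receive at least $3\cdot\frac7{10}(c-1-L)/K\ge1$. Rich variables receive 1 from their four groups.

Finally, let $p$ be private and not rich. Let $\pi$ be its total principal mass, and let $\gamma$ be the sum of $\sigma_p$ over the crowded values. Then $\pi+\sigma_p(D)\ge c-1$ and $\gamma\ge(\sigma_p(D)-L)/5-250$. Hence $\pi+5\gamma\ge c-\Lambda$. Since $15\ge5(2+2\varepsilon)$, the weight of $p$ is at least
$$\frac{(2+2\varepsilon)\pi+15\gamma}{K}\ge\frac{(1+\varepsilon)(c-\Lambda)}{c}\ge1,$$
where the last step uses $\varepsilon c\ge2\Lambda$. Lemma 2 completes the proof. $\square$

## 4 The polytope and the case $k=2$

Consider the edge formulation of [6], with $k$ constraint sets and every variable required to be covered:
$$y\in\mathbb R^E_{\ge0},\qquad\sum_v y(x,v)=1\quad(x\in X),\qquad\sum_{x\in X_i}y(x,v)\le1\quad(i\in[k],\ v\in D).$$

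**Proposition 3.** *For every $k$, slack $(k+1)/2$ guarantees that this polytope is non-empty, and no smaller slack does.*

**Proof.** Take an allocation for $c=(k+1)/2$ and put $y(x,v)=m(x,v)/(|T(x)|c)$. Let $q\le1$ be the mass at $v$ of the variables of type $\{i\}$. The sum for $(i,v)$ is at most $q/c+(k-q)/(2c)\le1$. The counting argument in Proposition 1 also excludes fractional solutions. $\square$

One might now expect that $h(k)=(k+1)/2$ for all $k$. This fails for two constraint sets.

**Theorem 4.** *Every instance with two constraint sets and slack $5/3$ is feasible. There is an infeasible instance with two constraint sets and slack $20/13$.*

**Proof.** *Feasibility.* Let $Y=X_1\cap X_2$ and $P_i=X_i\setminus Y$. The sets $W\subseteq D$ for which $P_i$ can be matched into $D\setminus W$ form a matroid $\mathcal M_i$, the dual of a transversal matroid. By the deficiency form of Hall's theorem, its rank function is
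$$r_i(W)=|W|-\max_{S\subseteq P_i}\big(|S|-|N(S)\setminus W|\big).$$
If $J\subseteq Y$ and $N(J)\subseteq W$, the slack condition for $S\cup J$ gives $|S|+|J|\le\frac35|W|+|N(S)\setminus W|$. Therefore
$$r_i(W)\ge|J|+\tfrac25|W|.\tag{7}$$

Let $\mathcal C$ consist of the sets of edges at $Y$ whose values are distinct and form an independent set in both matroids. A face with one edge at each variable of $Y$ extends to a solution, by matching $P_1$ and $P_2$ separately into the unused values. By the topological Hall theorem, it suffices to show $\eta(\mathcal C[J])\ge|J|$ for all $J\subseteq Y$.

Put $W=N(J)$. Then $\mathcal C[J]$ is the intersection of two matroids, obtained from the restrictions of $\mathcal M_1,\mathcal M_2$ to $W$ by replacing elements with parallel copies. By the matroid intersection theorem, and (7) with $J=\emptyset$, it has a face of size at least $2|W|/5$. Aharoni and Berger [1] proved that an intersection of two matroids with a face of size $\nu$ has $\eta\ge\nu/2$ (see also [2, Proposition 3.6]). Hence
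$$\eta(\mathcal C[J])\ge|W|/5.\tag{8}$$

We also claim that $\eta(\mathcal C[J])\ge\beta$, where $\beta=r_1(W)+r_2(W)-|W|$. We prove this for any two matroids on $W$, by induction on the number of copies. The case $W=\emptyset$ is trivial, so take a copy $e$ of an element $v$.

If $e$ is the only copy and $v$ is a coloop of both matroids, the complex is a cone. Otherwise deleting $e$, together with $v$ if $e$ is its only copy, does not decrease $\beta$. If $v$ is a loop of either matroid, this deletion leaves the complex unchanged. If not, the link of $e$ is obtained by contracting $v$ in both matroids, which lowers $\beta$ by 1. Now (2) proves the claim.

By the claim and (7), $\eta(\mathcal C[J])\ge2|J|-|W|/5$. Averaging this with (8) gives $\eta(\mathcal C[J])\ge|J|$.

*Infeasibility.* Put $c=20/13$. For an instance $H$, define
$$\delta_i(H)=\max_{S\subseteq X_i}\big(c|S|-|N(S)|\big).$$
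We start with the following instance $H$, which has eight variables and seven values.

| Type | Neighbourhoods of the variables |
|---|---|
| $\{1\}$ | $\{1\},\ \{2\},\ \{1,2,4,7\}$ |
| $\{2\}$ | $\{3\},\ \{3,4,5\},\ \{3,4,6\}$ |
| $\{1,2\}$ | $\{1,2,3,4\},\ \{1,\dots,7\}$ |

The variables with one neighbour take $1,2,3$, so the first pair variable takes 4. The remaining private variables must take $7,5,6$, and the second pair variable has no value left. Thus $H$ is infeasible.

For $|S|=1,\dots,5$, the minimum of $|N(S)|$ is $1,2,4,5,7$ within $X_1$, and $1,3,4,6,7$ within $X_2$. So $\delta_1(H)=15/13$ and $\delta_2(H)=9/13$.

We remove these deficiencies by a composition in the spirit of the constructions of graphs without independent transversals in [15]. Take disjoint infeasible instances $H_1,\dots,H_s$. For each $j$, add a value $u_j$ adjacent to all variables of $H_j$. Then add a variable $z$ of type $\{1,2\}$ with neighbourhood $\{u_1,\dots,u_s\}$. The result is infeasible, because assigning $u_j$ to $z$ leaves $H_j$ with only its original values. Considering sets without and with $z$, its $i$-th deficiency is at most
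$$\max\Big\{\sum_j\max\{\delta_i(H_j)-1,\,0\},\ \ c+\sum_j\big(\delta_i(H_j)-1\big)\Big\}.$$

Compose five copies of $H$ with five copies in which the two indices are exchanged. Both expressions equal $10/13$, so we obtain an infeasible instance $H'$ with both deficiencies at most $10/13$. Now compose seven copies of $H'$. The first expression is 0, and the second is at most $20/13-21/13<0$. The resulting instance is infeasible and has slack $20/13$. $\square$

We do not know whether $h(k)=(k+1)/2$ for all sufficiently large $k$.
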